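# Total Variation Distance Between Squared Residuals and Squared Errors

Claude

*Autonomous unpublished manuscript*

Variance functions are often estimated by passing the squared residuals from a linear smoother to a procedure designed for independent data. We ask when this is justified for all procedures at once, that is, when the squared residuals are close in total variation to the squared errors. They never are if every residual is kept exactly, so a small random fraction is deleted or, for normal errors, the values are recorded to a limited number of decimals. For normal errors, the limiting distance is found explicitly for a general class of nonrandom smoothers with small weights and small bias. For local polynomial fits with negligible bias and a positive Lipschitz variance function, it vanishes if and only if the bandwidth satisfies $h\gg n^{-1/2}$ for raw residuals, and if and only if $h\gg n^{-2/3}$ for studentized residuals. For smooth, symmetric, nonnormal errors with eight moments, the threshold under deletion is $n^{-1/2}$ even after studentizing. For asymmetric errors, the approximation under deletion fails at every bandwidth, even with constant mean and variance.

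KEY WORDS: Bandwidth selection; Degrees of freedom; Heteroscedasticity; Local polynomial regression; Smoother matrix; Studentized residual.

A variance function is usually estimated in two passes. The responses are smoothed, and the squared residuals are then analyzed as though they were independent observations. The LIDAR study of Ruppert, Wand, Holst, and Hössjer (1997), hereafter RWHH, is typical. Squared residuals from a local quadratic fit are given to a bandwidth selector built for independent data, and the authors note that a test for bimodality might also be wanted.

RWHH support this practice by showing that, at a deterministic bandwidth, smoothed squared residuals have the same leading bias and variance as smoothed squared errors. They conclude that any standard selector may be used. A selector or a test, however, is a nonlinear function of the whole sample, and two moments of one linear statistic do not determine its behavior. The substitution is valid for all procedures simultaneously exactly when the two vectors are close in total variation.

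In this article we determine when that happens. Suppose that each fitted value averages about $k$ of the $n$ observations and that the bias is negligible. With normal errors, raw residuals need $k\gg n^{1/2}$ and studentized residuals need only $k\gg n^{1/3}$. The degrees-of-freedom correction of RWHH, which is invisible in their leading terms, therefore changes the threshold by a power of $n$. This gain is special to normal errors, and without symmetry there is no threshold at all. These statements concern residuals that have been thinned or, for normal errors, truncated, as described in Section 1.1.

Section 1 formulates the problem and reviews earlier work. Section 2 gives the theory, first for general linear smoothers and then for local polynomials. Section 3 has two examples. Proofs are in the Appendix.

## 1. FORMULATION

### 1.1 Residuals From a General Linear Smoother

Let
$$Y_i=m(X_i)+\varepsilon_i,\qquad \varepsilon_i=v(X_i)^{1/2}\xi_i,\qquad i=1,\dots,n,$$
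where the $\xi_i$ are iid with mean 0, variance 1, and a finite fourth moment. We condition on the $X_i$ throughout. Write $v_i=v(X_i)$ and $V=\operatorname{diag}(v_i)$, and assume that $1/c_0\le v_i\le c_0$.

The smoother matrix $S$ does not depend on $Y$, and it satisfies $S\mathbf 1=\mathbf 1$ and
$$\max_{i,j}|S_{ij}|\le c_0/k,\qquad \max_i\sum_j(|S_{ij}|+|S_{ji}|)\le c_0, \tag{1}$$
where $k=k_n\le n$ and $k\to\infty$. We call a matrix *diffuse* if its entries are $O(1/k)$ and its absolute row and column sums are $O(1)$. Diffuse matrices have bounded operator norm. They are closed under sums, products, transposition, and multiplication by bounded diagonal matrices.

The *raw* residuals are $r=(I-S)Y$. The *studentized* residuals are $r_i/(1+\Delta_i)^{1/2}$, where $\Delta_i=(SS'-2S)_{ii}$. Let $\hat\varepsilon$ denote either vector. In both cases
$$Z=V^{-1/2}\hat\varepsilon=b+(I+Q)\xi,\qquad R=\operatorname{cov}(Z)=I+A, \tag{2}$$
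where $Q$ and $A$ are diffuse and $b=EZ$ is the standardized bias. Squares of vectors are taken elementwise.

Because $I-S$ is singular, $\hat\varepsilon^2$ lies in a Lebesgue null set. If the errors have a density, its total variation distance from $\varepsilon^2$ is therefore 1. We consider two ways of removing this obstruction.

1. *Deletion.* Drop each index independently with probability $\eta$, where $k^{-1/4}\le\eta\le1/2$, and let $N$ be the set retained. Then $\rho_N$ is the total variation distance between $\hat\varepsilon_N^2$ and $\varepsilon_N^2$, given $N$.
2. *Truncation.* Keep every index, but truncate each square to $d$ decimals. Then $\rho_d$ is the total variation distance between the truncated versions of $\hat\varepsilon^2$ and $\varepsilon^2$.

### 1.2 Relationship With the Signed Residuals

In a homoscedastic normal linear model, a rotation turns the residuals into exactly independent variables (Theil 1965). That rotation mixes observations from different locations, and the right one for heteroscedastic data depends on $v$.

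Unrotated signed residuals from a smoother do not resemble the errors. For centered normal vectors, the distance is of order $\min\{1,(\sum A_{ij}^2)^{1/2}\}$ (Devroye, Mehrabian, and Reddad 2018), and this sum is typically of order $n/k$. Our results depend on the fact that squaring hides the signs.

### 1.3 Local Polynomial Smoothers

For the local polynomial smoother of degree $p$ on $[0,1]$, we assume that $h\to0$ and $nh\to\infty$. The kernel $K$ is a symmetric density that is Lipschitz on $[-1,1]$, vanishes elsewhere, and is largest at 0. Let $K_{(p)}$ be the equivalent kernel, and put
$$G=K_{(p)}*K_{(p)}-2K_{(p)}.$$

We also assume that, for a positive continuous density $f$, the number of $X_i$ in an interval $J\subset[0,1]$ is $n\int_Jf+o(nh)$, uniformly over intervals of length at most $2h$. This holds for equally spaced designs. It holds in probability for iid designs if $nh/\log n\to\infty$. Condition (1) is then satisfied with $k=nh$.

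### 1.4 Other Work on Substituting Residuals for Errors

Earlier results can be grouped by what is shown to be unaffected when the mean is estimated:

1. A rate of convergence.
2. The limit law of a particular statistic or process.
3. The statistical experiment.

Hall and Carroll (1989), Wang, Brown, Cai, and Levine (2008), and Shen, Gao, Witten, and Han (2020) belong to the first group. RWHH and Fan and Yao (1998) belong to the second, as does work on residual empirical processes (e.g., Müller, Schick, and Wefelmeyer 2018). The role of symmetry is known for particular tests of heteroscedasticity (Bickel 1978; Godfrey 1996). In the third group, Carter (2007) approximated normal heteroscedastic regression by a pair of Gaussian processes, using randomized transformations of the data. None of these works gives the joint law of the squared residuals that are actually computed, and we know of no published result that does so in total variation.

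Several tools are borrowed. The second-moment method for mixtures is standard (Ingster and Suslina 2003). Identifying a likelihood ratio by matching its second moment follows Janson (1995). Sums over unknown signs are familiar from random number partitioning (Karmarkar, Karp, Lueker, and Odlyzko 1986; Borgs, Chayes, and Pittel 2001), and a planted version of that problem was used by Bogdanov, Rosen, and Vafa (2026).

## 2. THEORY

### 2.1 General Smoothers and Normal Errors

Define
$$\Lambda=\sum_i(A_{ii}+b_i^2)^2+\sum_{i\ne j}A_{ij}^4,\qquad \Psi(x)=2\Phi\big(\sqrt{x/8}\big)-1,$$
where $\Phi$ is the standard normal distribution function. Let $\Lambda_N$ be defined like $\Lambda$, with all indices restricted to $N$.

**Theorem 1.** Suppose that the errors are normal, that $\max|b_i|\to0$, and that at least one of $\sum b_i^4$ and $\sum A_{ii}^2$ is bounded. Let $d/\log n\to\infty$.

(a) If $k^4/n\to\infty$ and $\max|b_i|\le n^{-\gamma}$ for a fixed $\gamma>0$, then
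$$\rho_N=\Psi(\Lambda_N)+o_P(1).$$
Moreover, there is a $c>0$, depending only on $c_0$ and $\gamma$, such that
$$\rho_d=\Psi(\Lambda)+o(1)\qquad\text{whenever } d\le ck.$$

(b) For any $k\to\infty$, if $\Lambda\to\infty$, then $\rho_d\to1$. If $\Lambda_N\to\infty$ in probability, then $\rho_N\to1$ in probability.

*Remark 1.* The first sum in $\Lambda$ measures the relative bias of the squared residuals. When $b=0$, the second is to first order the sum of their squared correlations, which can be read from corollary 1.1 of RWHH. The theorem says that these two moments account for everything that distinguishes $\hat\varepsilon^2$ from $\varepsilon^2$.

*Remark 2.* The smoother need not be symmetric or idempotent. This prevents a direct second-moment argument, because $R$ is singular and may also have eigenvalues above 2. Such eigenvalues make the chi-squared divergence infinite even when the total variation distance tends to 0.

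### 2.2 General Smoothers and Nonnormal Errors

**Theorem 2.** Suppose that $E\xi_1^8<\infty$ and that $\xi_1$ has a positive even density whose logarithm has a bounded second derivative. Then, for raw or studentized residuals,
$$\rho_N^2=O_P\Big\{\sum_ib_i^4+\frac{n}{(k\eta)^2}\Big\}.$$

The logistic law and $t$ laws with more than eight degrees of freedom are covered. The next result shows that neither symmetry in Theorem 2 nor normality in Theorem 1 can be dropped.

**Theorem 3.** Let $m\equiv0$ and $v\equiv1$, and let $N$ be any nonrandom set with at least $n/3$ elements. Then $\liminf\rho_N>0$ in each of the following cases:

(a) The law of $\xi_1$ is not symmetric.

(b) The law is symmetric but not normal, the residuals are studentized, and $\sum_{i\in N}\sum_{j\ne i}S_{ij}^2\ge c_1n^{1/2}$ for a fixed $c_1>0$.

*Remark 3.* Studentizing restores the variance of a residual, but the residual is still an error blended with a nearly normal variable. In case (b), this blending changes the shape of its distribution.

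### 2.3 Asymptotics for Local Polynomial Residuals

Put
$$\kappa_1=G(0)^2\int_0^1f^{-1},\qquad \kappa_2=\int G^4\int_0^1f^{-2}.$$

**Theorem 4.** Assume the conditions of Section 1.3. Suppose that $v$ is Lipschitz, that $m$ is Hölder of order $\alpha\le p+1$, and that $nh^{4\alpha}\to0$. Fix $\eta\in(0,1/2]$.

(a) For normal errors,
$$\rho_N=\begin{cases}\Psi\{(1-\eta)\kappa_1/(nh^2)\}+o_P(1)&\text{for raw residuals,}\\[2pt] \Psi\{(1-\eta)^2\kappa_2/(n^2h^3)\}+o_P(1)&\text{for studentized residuals,}\end{cases}$$
and $\kappa_1,\kappa_2>0$. The same formulas with $\eta=0$ hold for $\rho_d$ if $d/\log n\to\infty$ and $d\le cnh$, for a sufficiently small $c>0$.

(b) For errors as in Theorem 2, $\rho_N\to0$ in probability if $nh^2\to\infty$.

(c) Let $m\equiv0$ and $v\equiv1$, and use studentized residuals. Then $\rho_N$ does not tend to 0 in probability if the errors are asymmetric, or if they are nonnormal and $nh^2\not\to\infty$.

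*Remark 4.* The bias condition is sharp as well. For a local linear fit with $m''$ continuous and not identically 0, $\sum b_i^4$ has exact order $nh^8$. By Theorem 1, studentized normal residuals then satisfy $\rho_N\to0$ precisely when
$$n^{-2/3}\ll h\ll n^{-1/8}.$$

*Remark 5.* RWHH prefer residuals to differences because residuals from a consistent fit are asymptotically uncorrelated. That property is too weak for our purpose. With normal errors and $1\ll nh\ll n^{1/3}$, it holds and yet the distance tends to 1.

### 2.4 Bandwidth Choice

Any function of the retained or truncated squares has distributions under $\hat\varepsilon^2$ and $\varepsilon^2$ that differ by at most $\rho_N$ or $\rho_d$. When the distance vanishes, limit laws, optimality in probability, test levels, and coverage probabilities all carry over from independent data. This applies to a bandwidth selector together with the estimate that it produces.

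If $\alpha>1/2$, the usual bandwidth for the mean, of order $n^{-1/(2\alpha+1)}$, satisfies both $nh^{4\alpha}\to0$ and $nh^2\to\infty$. The advice of RWHH is then correct for the symmetric laws of Theorem 2, after deletion of an arbitrarily small fraction of the residuals. For studentized normal residuals, an admissible bandwidth exists whenever $\alpha>3/8$. With skewed errors, a particular selector may still work, but it needs its own justification.

Three things are not proved here. We do not obtain the limiting distance for nonnormal errors, we do not treat truncation for such errors, and we do not allow the first-stage smoother to depend on $Y$. The fixed-span first step in section 4.1 of RWHH meets the last restriction.

## 3. EXAMPLES

### 3.1 Local Linear Fitting

For equally spaced data and the uniform kernel, $\kappa_1=1/4$ and $\kappa_2=53/160$. The table evaluates the limits for $\rho_d$ in Theorem 4(a) at $n=20{,}000$. The entries are asymptotic approximations for normal errors, not simulation results.

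| $nh$ | 30 | 100 | 300 |
|---|---|---|---|
| Raw | .60 | .20 | .07 |
| Studentized | .14 | .02 | .004 |

### 3.2 Binning

Some upper limit on $d$ is needed in Theorem 1. Take $m\equiv0$, $v\equiv1$, and normal errors, and fit a constant in each bin of $k$ observations. The residuals in a bin sum to 0. Hence some choice of signs brings the sum of the square roots of their truncated squares within $k10^{-d/2}$ of 0. For the errors, a union bound gives this event probability $O(2^kk10^{-d/2})$. Thus $\rho_d\to1$ if $d\ge k$. This is the usual counting argument from number partitioning.

## APPENDIX: PROOFS OF THEOREMS

We write $\|\cdot\|$ for the Euclidean or operator norm, $|\cdot|_\infty$ for the largest absolute entry, $\preceq$ for the semidefinite order, and $\odot$ for the elementwise product. The constant $C$ may change from line to line.

### A.1 The Effect of Deletion

The matrix Azuma inequality (Tropp 2012, thm. 7.1) states that symmetric $n\times n$ martingale differences $M_i$, with $M_i^2\preceq B_i$ for nonrandom $B_i$, satisfy
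$$P\Big(\Big\|\sum M_i\Big\|\ge t\Big)\le2n\exp\Big\{-t^2\Big/\Big(8\Big\|\sum B_i\Big\|\Big)\Big\}.$$
Let $a_i$ be the columns of a matrix of bounded norm, with $\max\|a_i\|^2=O(1/k)$. Let $\zeta_i$ be scalar martingale differences bounded by 2. Integrating the tail bound gives
$$E\Big\|\sum_i\zeta_ia_ia_i'\Big\|^2=O(k^{-1}\log n). \tag{A.1}$$

**Lemma 1.** If $k\ge n^{1/4}$, then $R_{NN}\succeq(\eta/4)I$ with probability tending to 1.

*Proof.* Let $\Pi$ project onto the eigenvectors of $R$ with eigenvalue below $1/2$. Then $R\succeq(I-\Pi)/2$ and $\Pi\preceq4A^2$. The columns $a_i$ of $\Pi$ therefore have $\|a_i\|^2=\Pi_{ii}=O(1/k)$. By (A.1),
$$\|\Pi_{NN}\|=\Big\|\sum_{i\in N}a_ia_i'\Big\|\le1-\eta+O_P\{(\log n/k)^{1/2}\}.$$
The last term is $o_P(\eta)$. ∎

### A.2 Proof of Theorem 1

We may assume that $\gamma\le1/10$. The lemmas apply to normal vectors of any dimension up to $n$, and hence also to $Z_N$. The hypothesis on the two sums implies that $\sum b_i^4+\sum A_{ii}^2=O(1+\Lambda)$.

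Put $\mu_i=A_{ii}+b_i^2$, $B_{ij}=A_{ij}^2\,1(i\ne j)$, and $\tau=\sum B_{ij}^2$, so that $\Lambda=\|\mu\|^2+\tau$. With $q=z^2-\mathbf 1$, define
$$U(z)=\tfrac12\mu'q+\tfrac14q'Bq.$$

**Lemma 2.** $U(\xi)$ has mean 0 and variance $\Lambda/2$. The mean and the variance of $U(Z)$ are both $\Lambda/2+o(1+\Lambda)$. If $\Lambda/2\to s^2<\infty$ and $k\ge n^{1/4}$, then $U(\xi)$ and $U(Z)$ converge in law to $\mathcal N(0,s^2)$ and $\mathcal N(s^2,s^2)$, respectively.

*Proof.* The moments of $U(\xi)$ are immediate. For $z=Z$, we have $Eq=\mu$ and
$$\Sigma=\operatorname{cov}(q)=2R\odot R+4R\odot bb'.$$
Hence $\|\Sigma-2I\|\to0$. Also $\|B\|=O(1/k)$. With $\bar q=q-\mu$,
$$U=\tfrac12\|\mu\|^2+\tfrac14\mu'B\mu+\tfrac12(\mu+B\mu)'\bar q+\tfrac14\bar q'B\bar q.$$
Now $E\bar q'B\bar q=2\tau+4\sum_{i\ne j}A_{ij}^3b_ib_j$. The last sum is at most $(\tau\|B\|\sum b_i^4)^{1/2}$ in absolute value, and this gives the mean.

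The terms of $\operatorname{var}(U)$ that involve only $\Sigma$ add to
$$\tfrac14(\mu+B\mu)'\Sigma(\mu+B\mu)+\tfrac18\operatorname{tr}(B\Sigma B\Sigma)=\{1+o(1)\}\Lambda/2.$$
The other terms involve joint cumulants of three or four of the $q_i$. Each such cumulant is a bounded linear combination, over orderings of its indices, of cycles $R_{i_1i_2}\cdots R_{i_ai_1}$ and paths $b_{i_1}R_{i_1i_2}\cdots R_{i_{a-1}i_a}b_{i_a}$.

Fixed powers of the matrix $(|R_{ij}|)$ have bounded row sums and off-diagonal entries $O(1/k)$. The sum of the absolute cumulants is therefore $O(1)$ with one index fixed, and $O(1/k)$ with two distinct indices fixed. By Cauchy–Schwarz, the fourth cumulants contribute $O(\tau/k)$ and the third contribute $O\{\|\mu\|(\tau/k)^{1/2}\}$. This gives the variance.

For normality, let $s>0$, since the case $s=0$ is trivial. By Chatterjee (2009, thm. 2.2), the total variation distance of $U(Z)$ from the normal law with the same mean and variance is at most
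$$2\sqrt5\,\|R\|^{3/2}\,(E\|\nabla U\|^4\,E\|\nabla^2U\|^4)^{1/4}/\operatorname{var}(U).$$
Here $\partial_iU=z_i(\mu+Bq)_i$. Moment equivalence for Gaussian polynomials gives $(E\|\nabla U\|^4)^{1/2}\le CE\|\mu+Bq\|^2=O(1)$. Further,
$$\nabla^2U=\operatorname{diag}(\mu+Bq)+2\operatorname{diag}(z)B\operatorname{diag}(z)$$
has norm at most $|\mu|_\infty+C(1+|z|_\infty^2)/k$, which tends to 0 in $L^4$. The same argument applies to $\xi$. ∎

Truncation changes $U$ by $O_P(n^210^{-d})=o_P(1)$. The event $\{U>\Lambda/4\}$ therefore proves part (b), by Chebyshev's inequality. In part (a) we may now pass to a subsequence on which $\Lambda/2\to s^2<\infty$. The same event shows that the distance is at least $2\Phi(s/2)-1-o(1)=\Psi(\Lambda)-o(1)$.

For the upper bound, let $\sigma$ be uniform on $\{-1,1\}^n$ and let $D=\operatorname{diag}(\sigma)$. For $F=\sum_TF_T\prod_{i\in T}\sigma_i$, put
$$\|F\|_*=\max_i\sum_{T\ni i}|F_T|.$$
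Let $\partial_iF$ be the coefficient of $\sigma_i$ in $F$, so that $|\partial_iF|\le\|F\|_*$. The next lemma iterates an inequality of the type used by Bobkov and Götze (1999).

**Lemma 3.** If $F=F_n$ has bounded degree, bounded variance, and $\|F\|_*=O(n^{-\beta})$ for some $\beta>0$, then
$$Ee^{F-EF}=e^{\operatorname{var}(F)/2}+o(1).$$

*Proof.* Let $\epsilon=\|F\|_*$. Write $F-EF=\sum\sigma_if_i$, where $f_i$ collects the terms with $\max T=i$, and put $F^\sharp=\sum f_i^2$. Then $|f_i|\le\epsilon$ and $EF^\sharp=\operatorname{var}(F)$. The degree of $F^\sharp$ is bounded, and $\|F^\sharp\|_*\le2\epsilon^2$.

Let $c_{ij}$ be the sum of $|F_T|$ over sets $T\ni j$ with $\max T=i$. This array has row and column sums $O(\epsilon)$, and $|\partial_jF^\sharp|\le2\sum_ic_{ij}|E_jf_i|$, where $E_j$ averages over $\sigma_j$. Hence
$$\operatorname{var}(F^\sharp)\le\sum_jE(\partial_jF^\sharp)^2\le C\epsilon^2\operatorname{var}(F).$$

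Because $\cosh x\le e^{x^2/2}$, successive conditioning gives $Ee^{2(F-EF)-2F^\sharp}\le1$. By Cauchy–Schwarz, $Ee^{F-EF}\le(Ee^{2F^\sharp})^{1/2}$. The polynomial $2F^\sharp$ has bounded mean and satisfies the hypotheses with $2\beta$ in place of $\beta$. After finitely many repetitions the exponent is at least 1, and the centered polynomial is then bounded. Thus $Ee^{F-EF}=O(1)$. Applying this to $2F$ shows that $e^{F-EF}$ is bounded in $L^2$.

Finally, $e^{F-EF}/\prod\cosh f_i$ has mean 1. Its denominator is at least 1 and equals $e^{\operatorname{var}(F)/2}+o_P(1)$. The result follows. ∎

**Lemma 4.** Let $M$ be symmetric, with $I+M$ positive definite and $\|MDM\|<1$. Let $p_w$ and $\phi$ be the densities of $\mathcal N(w,I+M)$ and $\mathcal N(0,I)$. Put $x=(w+\bar w)/2$ and $y=(w-\bar w)/2$. Then $\int p_w(z)p_{\bar w}(Dz)\phi(z)^{-1}dz=e^H$, where
$$H=-\tfrac12\log\det\{I-(MD)^2\}+x'(D-M)^{-1}x+y'(-D-M)^{-1}y. \tag{A.2}$$

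*Proof.* Let $J=(I+M)^{-1}$. The quadratic form in the integrand has matrix
$$J+DJD-I=J\{I-(MD)^2\}DJD.$$
This matrix remains nonsingular when $M$ is replaced by $tM$, $0\le t\le1$, so it is positive definite. Its determinant gives the first term of (A.2).

The other terms are the maximum of the exponent. With $z_\pm=(I\pm D)z/2$, the exponent is
$$-(z_+-x)'J(z_+-x)+\|z_+\|^2/2$$
plus the same expression in $(z_-,y)$. The displayed part is stationary at $z_+=(I+D)(D-M)^{-1}x$, where it equals $x'(D-M)^{-1}x$. The other part follows on replacing $D$ by $-D$. ∎

**Lemma 5.** Under the conditions of part (a), let $\Lambda/2\to s^2<\infty$. There is a $c_2>0$, depending only on $\gamma$ and the bounds on $A$, with the following property. If $R\succeq\delta I$, where $\delta\le1/2$ and $\log(1/\delta)\le c_2k$, then the total variation distance between $Z^2$ and $\xi^2$ tends to $2\Phi(s/2)-1$.

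*Proof.* Let $p$ be the density of $Z$. The likelihood ratio of $Z^2$ to $\xi^2$ is $\mathcal L(z)=E_\sigma p(Dz)/\phi(z)$. We bound the second moment of a slightly modified ratio.

*Step 1: Removing the large eigenvalues.* Fix $\bar c\ge\max(2,\|R\|)$, and let
$$\pi(t)=t\{1-(t-1)^2/(2\bar c)^2\}^j.$$
For a large fixed $j$, we have $(3/4)^jt\le\pi(t)\le\min(t,3/2)$ on $[0,\bar c]$. Put $M=\pi(R)-I$. Because $\pi(1)=1$, $M$ is a polynomial in $A$ with no constant term. Hence $M$ is diffuse, and
$$\|MDM\|\le C\,\Xi,\qquad\text{where }\Xi=\|ADA\|.$$
Also $M\preceq I/2$ and $\|M\|\le1-\delta_1$, where $\delta_1=(3/4)^j\delta$.

The matrix $A-M$ is positive semidefinite and diffuse. Thus $p=Ep_w$ with $w\sim\mathcal N(b,A-M)$, and the event $|w|_\infty\le2n^{-\gamma}$ has probability tending to 1. Restrict the mixture to this event, and call the resulting ratio $\tilde{\mathcal L}$. Then $E|\mathcal L(\xi)-\tilde{\mathcal L}(\xi)|\to0$. By Lemma 4,
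$$E\tilde{\mathcal L}(\xi)^2=E_{w,\bar w}\big[1\{|w|_\infty,|\bar w|_\infty\le2n^{-\gamma}\}\,E_\sigma e^H\big], \tag{A.3}$$
where $\bar w$ is an independent copy of $w$. In Steps 2 and 3, fix $w$ and $\bar w$ in this event. All bounds there are uniform in the pair.

*Step 2: A polynomial majorant.* Fix an even integer $L\ge6/\gamma$, and put $\theta=1+\log(1/\delta_1)$. Let $s_i\le1-\delta_1$ be the singular values of $MDM$. Then $|\operatorname{tr}(MD)^{2\ell}|\le\sum_is_i^\ell$ and $\sum_{\ell\ge L}s_i^\ell/\ell\le\theta s_i^L$. The first term of (A.2) therefore differs from $\sum_{\ell=1}^{L-1}\operatorname{tr}(MD)^{2\ell}/(2\ell)$ by at most $\theta\operatorname{tr}(MDM)^L$.

With $P_x(D)=\sum_{\ell=0}^{4L-1}x'D(MD)^\ell x$, we have the identity
$$x'(D-M)^{-1}x=P_x(D)+\{(MD)^{2L}x\}'(D-M)^{-1}\{(MD)^{2L}x\}.$$
By Weyl's inequalities, each eigenvalue of $\pm D-M$ is either negative or at least $1/2$. Hence $(\pm D-M)^{-1}\preceq2I$, and $H\le H^+$, where
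$$H^+=\sum_{\ell=1}^{L-1}\frac{\operatorname{tr}(MD)^{2\ell}}{2\ell}+P_x(D)+P_y(-D)+2\|(MD)^{2L}x\|^2+2\|(MD)^{2L}y\|^2+\theta\operatorname{tr}(MDM)^L.$$
Let $\mathcal E=\{\sigma:\Xi\le n^{-\gamma/2}\}$. On $\mathcal E$, the matrices $(\pm D-M)^{-1}$ have bounded norm and all the remainders are $O(n^{2-\gamma L/2})$. Thus $H^+=H+o(1)$ uniformly on $\mathcal E$.

*Step 3: Signs outside $\mathcal E$ are negligible.* Because $M$ is diffuse, each term of $H^+$ except the last has $\|\cdot\|_*=O(k^{-1}+|x|_\infty^2+|y|_\infty^2)=O(n^{-2\gamma})$. Changing one sign alters $MDM$ by a rank-one matrix of norm $O(1/k)$. It therefore alters $\operatorname{tr}(MDM)^L$ by at most $Ck^{-1}(\|MDM\|+k^{-1})$. Hence
$$|\partial_iH^+|\le Cn^{-2\gamma}+C(\theta/k)\,\Xi. \tag{A.4}$$

Let $\nu$ be the law on signs proportional to $e^{H^+}$. Let $\mathcal F_i$ be generated by $\sigma_1,\dots,\sigma_i$, and put $m_i=E_\nu(\sigma_i\mid\mathcal F_{i-1})$. Given all the other signs, $\sigma_i$ has mean $\tanh(\partial_iH^+)$. By (A.4),
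$$|m_i|\le Cn^{-2\gamma}+C(\theta/k)E_\nu(\Xi\mid\mathcal F_{i-1}).$$
If $a_i$ are the columns of $A$, then $ADA=\sum\sigma_ia_ia_i'$, so
$$\Xi\le\Big\|\sum_i(\sigma_i-m_i)a_ia_i'\Big\|+\|A\|^2\max_i|m_i|.$$
Apply (A.1) to the first term and Doob's maximal inequality to the second. This gives
$$(E_\nu\Xi^2)^{1/2}\le Cn^{-\gamma}+C(\theta/k)(E_\nu\Xi^2)^{1/2}.$$
Choose $c_2$ so small that $C\theta/k\le1/2$ for large $n$. Then $E_\nu\Xi^2=O(n^{-2\gamma})$, and so $\nu(\mathcal E)\to1$. Consequently,
$$E_\sigma e^H\le E_\sigma e^{H^+}=\{1+o(1)\}E_\sigma(e^{H^+}1_{\mathcal E})=\{1+o(1)\}E_\sigma(e^H1_{\mathcal E}).$$

Insert this bound in (A.3), drop the restriction on $w$ and $\bar w$, and integrate them out. The result is
$$E\tilde{\mathcal L}(\xi)^2\le\{1+o(1)\}\,E_\sigma\Big[1_{\mathcal E}\int p(z)p(Dz)\phi(z)^{-1}dz\Big].$$
On $\mathcal E$, Lemma 4 applies with $M=A$ and $w=\bar w=b$, and the expansions of Step 2 again have vanishing remainders. Therefore
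$$E\tilde{\mathcal L}(\xi)^2\le\{1+o(1)\}Ee^F,\qquad F=\sum_{\ell=1}^{L-1}\frac{\operatorname{tr}(AD)^{2\ell}}{2\ell}+\sum_{\ell=0}^{4L-1}b'D(AD)^\ell b. \tag{A.5}$$

*Step 4: Moments of $F$.* Consider a connected multigraph with $a$ vertices and $e$ edges, loops allowed. Fix the index at one vertex, and sum $\prod|A_{ij}|$, taken over edges, over the other indices. The result is $O(k^{a-1-e})$, as one sees by using row sums on a spanning tree and the entry bound elsewhere.

In a mean, each index must occur an even number of times. In a variance, this holds for the two walks together, and the walks must share an index. A product of two or four entries of $b$ is bounded by the average of their squares or fourth powers. Since $\sum b_i^4=O(1)$ and $\|b\|^2=O(n^{1/2})$, we obtain
$$E\operatorname{tr}(AD)^{2\ell}=O(nk^{-\ell-1}),\qquad \operatorname{var}\{\operatorname{tr}(AD)^{2\ell}\}=O(nk^{-2\ell-1}),$$
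$$Eb'D(AD)^\ell b=O(n^{1/2}k^{-(\ell+1)/2}),\qquad \operatorname{var}\{b'D(AD)^\ell b\}=O(k^{-\ell}).$$
The mean in the second line is 0 for even $\ell$. Because $k^4/n\to\infty$, the only means that survive are
$$E\operatorname{tr}(AD)^2=\sum A_{ii}^2,\qquad E\operatorname{tr}(AD)^4=\tau+o(1),\qquad Eb'DADb=\sum A_{ii}b_i^2.$$
The only fluctuation that survives is $\sum_{i<j}A_{ij}^2\sigma_i\sigma_j+\sum b_i^2\sigma_i$, which has variance $\tau/2+\sum b_i^4$. Hence
$$EF+\tfrac12\operatorname{var}(F)=\Lambda/2+o(1).$$
Also $\|F\|_*=O(n^{-2\gamma})$. Lemma 3 and (A.5) give $\limsup E\tilde{\mathcal L}(\xi)^2\le e^{s^2}$.

*Step 5: Identifying the ratio.* Let $\ell_a(z)=\min\{a,e^{U(z)-s^2/2}\}$. Then
$$E\{\tilde{\mathcal L}(\xi)-\ell_a(\xi)\}^2=E\tilde{\mathcal L}(\xi)^2-2E\ell_a(Z)+E\ell_a(\xi)^2+o(1).$$
Let $n\to\infty$ and then $a\to\infty$. By Lemma 2, the upper limit is at most $e^{s^2}-2e^{s^2}+e^{s^2}=0$. Thus $\mathcal L(\xi)$ converges in law to $e^{sW-s^2/2}$, where $W$ is standard normal. The distance, which equals $E\{1-\mathcal L(\xi)\}_+$, therefore tends to $2\Phi(s/2)-1$. ∎

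For deletion, Lemma 1 allows us to apply Lemma 5 to $Z_N$ with $\delta=\eta/4$.

For truncation, put $Z^*=Z+\delta^{1/2}\xi^*$, where $\xi^*$ is an independent standard normal vector and $\delta=10^{-4d}$. Lemma 5 applies to $Z^*$ if $d\le c_2k/10$, and $\Lambda$ changes by $o(1)$. With probability tending to 1, all $|Z_i|$ and $|\xi_i^*|$ are at most $n$. The truncated values of $v_iZ_i^2$ and $v_iZ_i^{*2}$ then agree unless $Z_i$ is within $n\delta^{1/2}$ of one of $O(n^210^d)$ jump points. Each $Z_i$ has a bounded density, so the probability of any disagreement is $O(n^410^{-d})+o(1)=o(1)$. This completes the proof of Theorem 1.

### A.3 Proof of Theorem 2

The bound is trivial unless $k\ge n^{1/2}$ and $|b|_\infty\le1$. By Lemma 1, we may also assume that $R_{NN}\succeq(\eta/4)I$. Put $\lambda=1/(k\eta)$. Let $g=e^\psi$ be the error density, and note that $\psi'$ is odd with $|\psi'(t)|\le C|t|$.

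Fix $i\in N$, and let $e_i$ be the $i$th unit vector. With the subscript $N$ selecting rows, define
$$u=-\{(I+Q)_N\}'R_{NN}^{-1}Q_Ne_i.$$
Then $(I+Q)_N(e_i+u)=(e_i)_N$ and $\|u\|^2=O(\lambda)$. The $i$th of these equations gives $u_i=-Q_{ii}-(Qu)_i=O(\lambda)$.

Put $y=\xi-Z_i(e_i+u)$. The map $\xi\mapsto(y,Z_i)$ is an affine bijection onto the product of a hyperplane and a line, and $y$ determines $Z_j$ for every other $j\in N$. Given $y$, the density of $Z_i$ is proportional to $ge^\chi$, where
$$\chi(t)=\psi(t+y_i+tu_i)-\psi(t)+\sum_{j\ne i}\{\psi(y_j+tu_j)-\psi(y_j)\}.$$
With $a=\sum_{j\ne i}u_j\psi'(y_j)$, Taylor's theorem gives
$$\chi(t)=y_i\psi'(t)+at+O(y_i^2+\lambda t^2).$$
The first two terms are odd in $t$. The symmetrized conditional density $\bar g$ is proportional to $ge^\Theta$, where $e^{\Theta(t)}=\{e^{\chi(t)}+e^{\chi(-t)}\}/2$. Because $\log\cosh x\le x^2/2$,
$$|\Theta(t)|\le C(y_i^2+a^2+\lambda)(1+t^2).$$

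Let $\mathcal K_i$ be the Kullback–Leibler divergence of $\bar g$ from $g$. By Jensen's inequality, Cauchy–Schwarz, and the bound $\int(\bar g^{1/2}-g^{1/2})^2\le\mathcal K_i$,
$$\mathcal K_i\le\int(\bar g-g)\Theta\le\Big\{2\mathcal K_i\int(\bar g+g)\Theta^2\Big\}^{1/2}.$$
Hence $\mathcal K_i\le2\int(\bar g+g)\Theta^2$, and
$$E\mathcal K_i\le CE\{(y_i^4+a^4+\lambda^2)(1+Z_i^4)\}.$$
Now
$$y_i=-b_i-(Q\xi)_i-u_iZ_i,\qquad a=\sum_{j\ne i}u_j\psi'(\xi_j)+O(\lambda|Z_i|).$$
By the Marcinkiewicz–Zygmund inequality, both have $L^8$ norm $O(|b_i|+\lambda^{1/2})$, and $Z_i$ is bounded in $L^8$. Thus $E\mathcal K_i=O(b_i^4+\lambda^2)$.

By the chain rule and convexity, the divergence of $Z_N^2$ from $\xi_N^2$ is at most $\sum_{i\in N}E\mathcal K_i$. Pinsker's inequality completes the proof.

### A.4 Proof of Theorem 3

Fix $t$, and let $T(z)=n^{-1/2}\sum_{i\in N}\cos(tz_i)$, which is a function of $z_N^2$. Put $u(t)=E\sin(t\xi_1)$ and $\omega_j=\sum_{i\in N}Q_{ij}$. We first show that
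$$T(Z)-ET(Z)=T(\xi)-ET(\xi)-tu(t)n^{-1/2}\sum_j\omega_j\xi_j+o_P(1). \tag{A.6}$$
Consider
$$\Omega=\sum_{i\in N}\{\cos(tZ_i)-\cos(t\xi_i)+tu(t)(Q\xi)_i\}.$$
Replace $\xi_j$ by an independent copy, and let $\zeta$ be the increment. The $j$th summand has $L^2$ norm $O(k^{-1/2})$ both before and after the replacement. For $i\ne j$, the $i$th summand changes by
$$Q_{ij}\zeta\{tu(t)-t\sin(t\xi_i)+O(|(Q\xi)_i|+|\zeta|/k)\}.$$
The sum of these changes also has $L^2$ norm $O(k^{-1/2})$. For the leading part this follows from independence, and for the remainder it follows because $(Q\xi)_i$ has $L^4$ norm $O(k^{-1/2})$. The Efron–Stein inequality gives $\operatorname{var}(\Omega)=O(n/k)$, which proves (A.6).

Suppose that $\rho_N\to0$ along a subsequence. We may assume that $|N|/n$ converges, that $n^{-1}\sum\omega_j^2\to a_1$, and that $n^{-1}\sum_{j\in N}\omega_j\to a_2$. Since $(I+Q)\mathbf 1=0$, we have $\sum\omega_j=-|N|$, so $a_1\ge1/9$. The $\omega_j$ are bounded. By (A.6) and the central limit theorem, the centered versions of $T(Z)$ and $T(\xi)$ have normal limits, whose variances differ by
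$$a_1t^2u(t)^2-2a_2t\,u(t)u'(t).$$
Because $\rho_N\to0$, this difference is 0 and $ET(Z)-ET(\xi)\to0$, for every $t$.

The first conclusion gives $a_1tu^2=a_2(u^2)'$. Together with $u(0)=0$, this forces $u\equiv0$. The errors are therefore symmetric, which proves (a).

In case (b), the characteristic function $\varphi$ of $\xi_1$ is real. Studentizing gives $(1+Q_{ii})^2=1-\lambda_i$, where $\lambda_i=\sum_{j\ne i}Q_{ij}^2$. Uniformly in $i$,
$$E\cos(tZ_i)=\varphi\{(1+Q_{ii})t\}\prod_{j\ne i}\varphi(Q_{ij}t)=\varphi(t)-\tfrac12\lambda_i\{t\varphi'(t)+t^2\varphi(t)+o(1)\}.$$
By hypothesis, $n^{-1/2}\sum_{i\in N}\lambda_i$ is bounded away from 0. The second conclusion therefore forces $\varphi'(t)=-t\varphi(t)$ for all $t$. The errors are then normal, a contradiction.

### A.5 Proof of Theorem 4

Under the design condition, the local moment sums converge uniformly to their integrals, and the limiting moment matrices are uniformly positive definite. Thus $S_{ij}=O(1/k)$ with $k=nh$, and $S_{ij}=0$ if $|X_i-X_j|>h$. Uniformly for $X_i\in[h,1-h]$,
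$$S_{ij}=\{nhf(X_i)\}^{-1}[K_{(p)}\{(X_j-X_i)/h\}+o(1)].$$
Polynomial reproduction gives $|b|_\infty=O(h^\alpha)=o(n^{-1/4})$, so $\sum b_i^4\to0$.

For raw residuals, $A=V^{-1/2}(SVS'-SV-VS')V^{-1/2}$. Its entries vanish if $|X_i-X_j|>2h$, and for $X_i\in[3h,1-3h]$,
$$A_{ij}=\{nhf(X_i)\}^{-1}[G\{(X_j-X_i)/h\}+o(1)].$$
The other rows form a fraction $O(h)$ of the total. Hence
$$\sum A_{ii}^2\sim\kappa_1/(nh^2),\qquad \tau\sim\kappa_2/(n^2h^3).$$
The second quantity is of smaller order than the first.

Studentizing multiplies the off-diagonal entries by $1+O(1/k)$. It changes the diagonal to
$$A_{ii}=(1+\Delta_i)^{-1}\sum_jS_{ij}^2(v_j/v_i-1)=O(h/k)=O(1/n),$$
so only $\tau$ remains in $\Lambda$.

Deletion multiplies the expectations of $\sum A_{ii}^2$ and $\tau$ by $1-\eta$ and $(1-\eta)^2$. One index contributes $O(k^{-2})$ to the first sum and $O(k^{-3})$ to the second. By the Efron–Stein inequality, the sum that dominates in each case has relative variance $O(1/n)$. Along subsequences on which $\Lambda$ is bounded, $k^4/n\to\infty$ and Theorem 1(a) applies. Along those on which $\Lambda\to\infty$, Theorem 1(b) applies.

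To see that the constants are positive, write $K_{(p)}=qK$, where $q$ is a polynomial of degree at most $p$. The reproducing property gives $\int q^2K=q(0)>0$. Hence
$$\int K_{(p)}^2\le K(0)\int q^2K=K_{(p)}(0),$$
and $G(0)\le-K_{(p)}(0)<0$. Since $G$ is continuous at 0, both $\kappa_1$ and $\kappa_2$ are positive. This proves (a).

Part (b) follows from Theorem 2. For (c), each row of $S$ has $O(k)$ nonzero entries, and its off-diagonal entries sum to $1-o(1)$. Thus $\sum_{j\ne i}S_{ij}^2\ge1/(Ck)$. Also $|N|\ge n/3$ with probability tending to 1. Theorem 3(a) covers asymmetric errors, and Theorem 3(b) applies along any subsequence on which $nh^2$ is bounded.
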